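# MOMENTUM ACCELERATES COMMUNICATE-THEN-ADAPT: THE TIGHT CONVERGENCE RATE OF DAG-ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DAG-Adam is a decentralized adaptive method in which each node applies Adam to its own gradient plus a consensus penalty. Its existing non-convex guarantee assumes bounded gradients and iterates, is proved without momentum, and leaves a non-vanishing error. In this paper, we determine the rate of the method. With a cap on the input to the second-moment estimate, DAG-Adam converges with linear speedup under smoothness and bounded variance alone. It needs no gradient tracking, no shared learning rates, and no uniform bound on data heterogeneity. Momentum also accelerates the communication. For bounded heterogeneity, the transient stage drops from $n^3/(1-\rho)^4$ iterations, the best published bound we know for an adaptive method, to $n^2/(1-\rho)+n^{5/3}/(1-\rho)^{4/3}$. With high probability, the cap can be removed when $\beta_2$ is close enough to one. A lower bound over all dimension-independent hyper-parameters matches each of the five terms in our rate.

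## 1 INTRODUCTION

In decentralized training, $n$ nodes minimize an average loss by exchanging models with their neighbors. Adaptive steps are delicate in this setting, because nodes that scale their gradients differently may solve a reweighted problem. The paper *Communicate Then Adapt* [CTA] avoids this with DAG-Adam, which adds the consensus term to the gradient before any scaling takes place.

Theorem 1 of [CTA] only places the iterates in a neighborhood of stationarity. It leaves open whether DAG-Adam converges with a fixed batch size, whether more nodes help, and what its momentum contributes. We answer these questions with the following results:

- We prove exact convergence with linear speedup and square-root dependence on the spectral gap (Theorem 1 and Corollary 1). The heterogeneity term decays as $T^{-4/5}$, against $T^{-2/3}$ for decentralized SGD. Linear speedup persists under unbounded heterogeneity.
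- Theorem 1 uses a cap that is inactive under the boundedness hypothesis of [CTA]. We also treat the original algorithm without the cap and without that hypothesis (Theorem 2).
- We show that no tuning independent of the dimension improves the rate (Theorem 3).

Table 1: Iterations needed before the $1/\sqrt{nT}$ term dominates. The spectral gap is $1-\rho$.

| Method | Adaptive | Vectors sent | Extra assumption | Transient iterations |
|---|---|---|---|---|
| DSGD (Koloskova et al., 2020) | no | 1 | bounded heterogeneity | $n^3/(1-\rho)^4$ |
| Exact diffusion (Alghunaim & Yuan, 2022) | no | 1 | none | $n^3/(1-\rho)^2$ |
| DSMT (Huang et al., 2024) | no | 2 | each $f_i$ bounded below | $n^{5/3}/(1-\rho)$ |
| DAMSCo (Liu et al., 2025) | yes | 1 | bounded gradients | $n^3/(1-\rho)^4$ |
| DAG-Adam [CTA] | yes | 1 | bounded gradients and iterates | error floor |
| **Corollary 1** | yes | 1 | bounded heterogeneity | $n^2/(1-\rho)+n^{5/3}/(1-\rho)^{4/3}$ |
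| **Corollary 1** | yes | 1 | none | $n^3/(1-\rho)^2$ |

**Related work on decentralized optimization.** The minimax rate is known up to logarithms and is attained with large batches and inner gossip loops (Lu & De Sa, 2021; Yuan et al., 2022). These methods and DSMT have shorter transient stages than DAG-Adam, but they are not adaptive.

Accelerating averaging by momentum is a classical idea (Muthukrishnan et al., 1998). Jakovetić et al. (2014) and Li et al. (2020) accelerate consensus penalties in convex problems. Balu et al. (2020) and Yuan et al. (2021) put the consensus term inside the momentum of non-adaptive SGD. Our exponent $4/5$ corresponds to the $\tilde O(\varepsilon^{-5/2})$ complexity of the deterministic, multi-loop penalty method of Lin et al. (2022).

**Related work on adaptive gradient methods.** Chen et al. (2021) obtain convergence by also communicating second moments. The closest guarantee with one message per iteration is that of Liu et al. (2025). Besides bounded gradients, their linear speedup needs either a denominator offset that grows with $T$ or $1-\beta_2=O(T^{-3/2})$. Theorem 1 allows a fixed offset with $1-\beta_2$ of order $T^{-3/4}$.

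We borrow the view of momentum as a gradient estimator from Cutkosky & Mehta (2020) and Guo et al. (2021). Our removal of the cap is in the spirit of the stopping argument of Li et al. (2023). The new ingredient is a proof that accelerated consensus survives random, time-varying denominators that differ between nodes.

## 2 THE EXISTING GUARANTEE AND ITS LIMITATION

**Problem.** The $n\ge2$ nodes minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. They start from a common point $x_0$ with $f(x_0)-\inf f\le\Delta$.

**Network topology and weights.** For the weight matrix $W=[w_{ij}]$, let $\Lambda=(I-W)/\|I-W\|$, with eigenvalues $0=p_1<p_2\le\dots\le p_n=1$. Define
$$p=p_2\ge\frac{1-\rho}2,\qquad \chi=\frac1n\sum_{k\ge2}\frac1{p_k}\in\Big[\frac1{np},\frac1p\Big].$$

**Assumptions.**

**A.1** [SMOOTHNESS] Every $\nabla f_i$ is $L$-Lipschitz.

**A.2** [GRADIENT NOISE] Node $i$ observes $\nabla f_i(x_{i,t})+\xi_{i,t}$. Given the past, the $\xi_{i,t}$ are independent across nodes, have mean zero, and have second moments at most $\sigma^2$.

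**A.3** [WEIGHT MATRIX] $W$ is symmetric and doubly stochastic, with $\|W-\frac1n\mathbb 1\mathbb 1^T\|\le\rho<1$.

**Heterogeneity.** We describe the data by constants $\zeta\ge0$ and $\delta\in[0,L]$ such that, for all $x$,
$$\Big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\Big)^{1/2}\le\zeta+\delta\|x-x_0\|.\tag{1}$$
This is no restriction: A.1 gives (1) with $\delta=L$ and $\zeta$ equal to the heterogeneity at $x_0$. Bounded heterogeneity is the case $\delta=0$.

**Error measure.** We bound stationarity and disagreement together. With $\bar x_t=\frac1n\sum_ix_{i,t}$, let
$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\Big(\|\nabla f(\bar x_t)\|^2+\frac{L^2}n\sum_i\|x_{i,t}-\bar x_t\|^2\Big).$$

**Limitation.** For learning rate $\gamma$ and penalty parameter $\nu$, Theorem 1 of [CTA] bounds the average squared gradient by
$$O\Big(\frac1{\gamma T}+\sigma^2+\frac{\gamma^2}{(1-\rho)^2\nu^2}\Big).$$
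It requires $\nu<\epsilon/2$ and $\nu=O(\gamma)$, so neither of the last two terms vanishes. Its proof takes $\beta_1=0$ and assumes that the augmented gradient is bounded.

## 3 THE CONVERGENCE RATE OF DAG-ADAM

**Algorithm 1** DAG-Adam with cap $G\in(0,\infty]$ (operations are entrywise)

> **Initialize** $x_{i,0}=x_0$ and $m_{i,-1}=v_{i,-1}=0$.
>
> **For** $t=0,\dots,T-1$, each node $i$ computes
>
> $g_{i,t}=\nabla f_i(x_{i,t})+\xi_{i,t}+\frac\nu\gamma\big(x_{i,t}-\sum_jw_{ij}x_{j,t}\big)$
>
> $m_{i,t}=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t}$
>
> $v_{i,t}=\beta_2v_{i,t-1}+(1-\beta_2)\min\{g_{i,t}^2,G^2\}$
>
> $x_{i,t+1}=x_{i,t}-\gamma\, m_{i,t}/(\sqrt{v_{i,t}}+\epsilon)$

The algorithm of [CTA] is the case $G=\infty$. The cap acts only on the input to $v$. If $\|g_{i,t}\|_\infty\le G$, as [CTA] assumes, it has no effect.

**Convergence analysis.** For finite $G$, put $\kappa=2+G/\epsilon$. Below, $c\in(0,1)$ and $C$ depend only on $\kappa$, and $1/c$ and $C$ are polynomially bounded in $\kappa$. The proof of the next theorem is in Appendix B.

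**Theorem 1** *Assume A.1–A.3 and fix any $\epsilon>0$ and finite $G$. Let $a,\theta>0$ satisfy*
$$4a^2/p\le\theta\le c,\qquad \theta a\delta T\le cL,\tag{2}$$
*and choose*
$$\beta_1=1-a,\qquad \gamma=\frac{a\epsilon}{8L},\qquad \nu=\frac{a\epsilon}{\theta p\|I-W\|},\qquad 0<1-\beta_2\le c^2a\sqrt{\theta p}.\tag{3}$$
*Then*
$$\mathbb E\mathcal R_T\le300\kappa\Big(\frac{L\Delta}{aT}+\frac{a\sigma^2}n\Big)+C\big(a\theta p\chi\sigma^2+\theta^2\zeta^2\big).\tag{4}$$

**Corollary 1** *For every $T\ge1$, a suitable choice of $a$ and $\theta$ gives $\mathbb E\mathcal R_T\le C\,\Phi(\delta)$, where*
$$\Phi(\delta)=\sqrt{\frac{L\Delta\sigma^2}{nT}}+(\chi\sigma^2)^{1/4}\Big(\frac{L\Delta}T\Big)^{3/4}+\zeta^{2/5}\Big(\frac{L\Delta}{\sqrt p\,T}\Big)^{4/5}+(\delta\Delta)^{1/3}\Big(\frac{L\Delta}{\sqrt p\,T}\Big)^{2/3}+\frac{L\Delta}{\sqrt p\,T}.$$

**Remark 1** *The last four terms are $o(T^{-1/2})$ even for $\delta=L$, so linear speedup holds on every smooth problem. Comparing them with the first term gives Table 1. On a ring with bounded heterogeneity, the transient stage falls from $n^{11}$ to $n^{13/3}$.*

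**Removing the cap.** Now $G\ge\epsilon$ is only a parameter of the analysis. Let $\xi^G$ denote $\xi$ clipped entrywise to $[-G/2,G/2]$. Let $\sigma_G^2\le\sigma^2$ bound $\mathbb E\|\xi-\xi^G\|^2$ at every node and query point. The proof of the next theorem is in Appendix C.

**Theorem 2** *Assume A.1–A.3, (2), (3) and $aT\ge1$, and run DAG-Adam without a cap. There is an event $\mathcal A$ such that $\mathbb E[\mathcal R_T1_{\mathcal A}]$ obeys the bound (4) and*
$$\mathbb P(\mathcal A^c)\le\frac{Cn(1-\beta_2)T}{\epsilon^2\sqrt{\theta p}}\Big(\frac{\mathcal Z}{\theta p^2}+\frac{\sigma_G^2}a\Big),\qquad \mathcal Z=\frac{L\Delta+\theta\zeta^2}{aT}+a\sigma^2+\theta^2\zeta^2.\tag{5}$$

**Remark 2** *Taking $\beta_2$ close enough to one always makes (5) small. More is true under the bounded-gradient assumption A.4 of [CTA], which lets us take $\delta=0$ and $\sigma_G=0$. For $\sigma>0$, choose $a=\sqrt{nL\Delta/(\sigma^2T)}$, $\theta=T^{-2/7}$ and $\beta_2=1-1/T$. For every fixed $\epsilon$ and large $T$, the original algorithm satisfies*
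$$\mathbb E[\mathcal R_T1_{\mathcal A}]\le600\kappa\sqrt{L\Delta\sigma^2/(nT)}+O(T^{-4/7}),\qquad \mathbb P(\mathcal A^c)=O(T^{-1/14}).$$
*In this regime the second moments need not vanish or agree across nodes.*

**Lower bound.** Let $u$ be an eigenvector of $\Lambda$ for $p$ with $\frac1n\sum_iu_i^2=1$, and put $\delta'=\min\{\delta,L/\|u\|_\infty\}$. The proof of the next theorem is in Appendix D.

**Theorem 3** *There is an absolute constant $c_1>0$ with the following property. Fix $W$, $T$, $L,\Delta,\zeta>0$, $\sigma\ge0$ and $\delta\in[0,L]$. For all $\gamma,\epsilon>0$, $\nu\ge0$, $\beta_1,\beta_2\in[0,1)$ and $G\in(0,\infty]$, Algorithm 1 satisfies*
$$\sup\mathbb E\mathcal R_T\ge c_1\min\{L\Delta,\ \zeta^2,\ \Phi(\delta')\}.$$
*The supremum is over all dimensions and all problems with these constants.*

**Remark 3** *Suppose $\Phi(\delta)\le\min\{L\Delta,\zeta^2\}$ and $\kappa$ is fixed. For bounded heterogeneity, Corollary 1 is then tight on every network. For $\delta>0$ it is tight whenever $\delta\|u\|_\infty=O(L)$. This includes rings, tori and hypercubes with translation-invariant weights, where one can take $\|u\|_\infty\le\sqrt2$.*

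## 4 CONCLUSION AND FUTURE WORKS

Passing the consensus term through Adam's momentum accelerates communication and yields linear speedup under arbitrary heterogeneity. We determined the resulting dimension-free rate.

Three limitations remain. The constants depend polynomially on $G/\epsilon$. The tuning uses the horizon and the problem constants. The lower bound does not cover tuning that depends on the dimension.

## REFERENCES

[CTA] *Communicate Then Adapt: An Effective Decentralized Adaptive Method for Deep Training.*

Alghunaim, Yuan (2022). A unified and refined convergence analysis for non-convex decentralized learning.

Balu et al. (2020). Decentralized deep learning using momentum-accelerated consensus. arXiv:2010.11166.

Chen, Karimi, Zhao, Li (2021). On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194.

Cutkosky, Mehta (2020). Momentum improves normalized SGD.

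Guo, Xu, Yin, Jin, Yang (2021). A novel convergence analysis for algorithms of the Adam family.

Huang, Pu, Nedić (2024). An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714.

Jakovetić, Xavier, Moura (2014). Fast distributed gradient methods.

Koloskova, Loizou, Boreiri, Jaggi, Stich (2020). A unified theory of decentralized SGD with changing topology and local updates.

Li, Fang, Yin, Lin (2020). Decentralized accelerated gradient methods with increasing penalty parameters.

Li, Rakhlin, Jadbabaie (2023). Convergence of Adam under relaxed assumptions.

Lin, Ma, Xu (2022). Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization.

Liu et al. (2025). Compressed decentralized momentum stochastic gradient methods for nonconvex optimization. arXiv:2508.04950.

Lu, De Sa (2021). Optimal complexity in decentralized training.

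Muthukrishnan, Ghosh, Schultz (1998). First- and second-order diffusive methods for rapid, coarse, distributed load balancing.

Yuan et al. (2021). DecentLaM: Decentralized momentum SGD for large-batch deep training. arXiv:2104.11981.

Yuan et al. (2022). Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. arXiv:2210.07863.

## A NOTATIONS AND PRELIMINARIES

**Notations.**

- Bold letters stack the nodes' vectors. The inner product is $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_ix_i^Ty_i$, and $\|\mathbf x\|_B^2=\langle\mathbf x,B\mathbf x\rangle$.
- A bar denotes the average over nodes. A vector in $\mathbb R^d$ is identified with its $n$-fold copy, and $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x_i))_i$.
- $\Pi\mathbf x=\mathbf x-\bar x$, $V$ is the range of $\Pi$, and $\mathbf y_t=\Pi\mathbf x_t$.
- $K=\frac\nu\gamma(I-W)\otimes I_d$, with pseudo-inverse $K^+$. We write $\beta=\beta_1=1-a$.
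- $\mathcal F_t$ is generated by the samples up to iteration $t$.
- For a random sequence, $[\![h]\!]^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|h_t\|^2$. By Young's convolution inequality, convolution with $(1-\alpha)^t$ increases this norm by at most a factor $1/\alpha$.

All these norms are finite, because gradients grow at most linearly and denominators are at least $\epsilon$. In Appendices B and C, $\lesssim$ hides a polynomial in $\kappa$ that does not depend on $c$. We take $c\le1/(4\kappa^2)$ and decrease it finitely many times.

**Normalization.** Dividing the losses, the noise, $\epsilon$, $\nu$ and $G$ by $8L$ preserves the iterates and the statements of Theorems 1 and 2. In Appendices A–C we therefore assume
$$L=\tfrac18,\qquad \gamma=a\epsilon,\qquad K=\frac{\Lambda\otimes I_d}{\theta p},\qquad \theta pI\preceq K^+\preceq\theta I\ \text{ on }V.$$

**Algorithm reformulation.** Put $\omega=c\sqrt{\theta p}$ and $J=a\omega\epsilon^2/3$. By (3), $(1-\beta_2)G^2\le J$. The capped second moments thus satisfy, entrywise,
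$$0\le\mathbf v_t\le G^2,\qquad|\mathbf v_t-\mathbf v_{t-1}|\le J.\tag{6}$$
Appendix B uses only (6), $\mathbf v_{-1}=0$, and the fact that $\mathbf v_t$ is $\mathcal F_t$-measurable.

Define the normalized denominator and a smoothed version of it:
$$\hat D_t=\mathrm{diag}\big(1+\sqrt{\mathbf v_t}/\epsilon\big),\qquad D_t=\mathrm{diag}\big(1+\sqrt{\mathbf v_t/\epsilon^2+\omega^2}\big).$$
By (6),
$$I\preceq D_t\preceq\kappa I,\qquad\|D_t-D_{t-1}\|\le\frac J{2\omega\epsilon^2}=\frac a6,\qquad\|\hat D_t-D_t\|\le\omega.\tag{7}$$
With $\boldsymbol\upsilon_t=aD_t^{-1}(\hat D_t-D_t)\hat D_t^{-1}\mathbf m_t$, the update becomes
$$\mathbf x_{t+1}=\mathbf x_t-aD_t^{-1}\mathbf m_t+\boldsymbol\upsilon_t,\qquad\|\boldsymbol\upsilon_t\|\le\|D_t\boldsymbol\upsilon_t\|\le a\omega\|\mathbf m_t\|.\tag{8}$$

## B CONVERGENCE ANALYSIS

**Proof idea.** We weight each node by its denominator. The weighted center then moves like centralized Adam with the averaged denominator, so unequal denominators cause no bias. The motion relative to this center is a damped oscillation, which we control with a quadratic form that contracts at rate $a$.

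Let $\bar D_t$ be the average of the $n$ blocks of $D_t$, and define
$$z_t=\bar D_{t-1}^{-1}\,\overline{D_{t-1}\mathbf x_t},\qquad\boldsymbol\psi_t=\nabla\mathbf f(\mathbf x_t)-\nabla\mathbf f(z_t),\qquad z_{-1}=z_0=x_0.$$
The point $z_t$ minimizes $\|\mathbf x_t-z\|_{D_{t-1}}$ over $z\in\mathbb R^d$. Hence
$$\|\mathbf x_t-z_t\|\le\sqrt\kappa\|\mathbf y_t\|,\qquad\|\boldsymbol\psi_t\|\le\tfrac18\sqrt\kappa\|\mathbf y_t\|.\tag{9}$$
We abbreviate
$$\mathcal G=[\![\nabla f(z)]\!],\quad\mathcal S=\tfrac1a[\![z_{t+1}-z_t]\!],\quad\mathcal Y=[\![\mathbf y]\!],\quad\mathcal M=[\![\mathbf m]\!],$$
$$\mathcal B^2=\frac\Delta{aT}+\frac{a\sigma^2}n,\qquad\mathcal N=\mathcal G+\mathcal S+\mathcal Y+\mathcal B.$$

**Lemma 1 (Descent of the weighted center)** *We have $[\![\bar m]\!]\lesssim\mathcal N$ and*
$$\mathcal G^2/\kappa+\mathcal S^2/4\le18\mathcal B^2+4\kappa\mathcal Y^2+4\omega^2\mathcal M^2.$$

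**Proof.** The penalty averages to zero. Therefore $j_t=\bar m_t-\nabla f(z_t)$ satisfies
$$j_t=\beta j_{t-1}-\beta\big(\nabla f(z_t)-\nabla f(z_{t-1})\big)+a\bar\psi_t+a\bar\xi_t,\qquad\|j_{-1}\|^2\le2L\Delta.$$
Unroll this recursion. The noise terms are orthogonal, with $\mathbb E\|\bar\xi_t\|^2\le\sigma^2/n$. Applying Young's inequality to the other inputs gives
$$[\![j]\!]\le2\mathcal B+\mathcal S/8+\sqrt\kappa\,\mathcal Y/8,$$
which proves the first claim.

Since $\overline{D_{t-1}(\mathbf x_t-z_t)}=0$, equation (8) gives
$$\bar D_t(z_{t+1}-z_t)=-a\bar m_t+\overline{(D_t-D_{t-1})(\mathbf x_t-z_t)}+\overline{D_t\boldsymbol\upsilon_t}=:-a\big(\nabla f(z_t)+b_t\big).$$
By (7)–(9),
$$[\![b]\!]\le2\mathcal B+\mathcal S/8+\sqrt\kappa\,\mathcal Y+\omega\mathcal M.\tag{10}$$
Let $H=\bar D_t^{-1}$, so that $\kappa^{-1}I\preceq H\preceq I$. Then
$$\langle\nabla f(z_t),z_{t+1}-z_t\rangle=-\tfrac a2\big(\|\nabla f(z_t)\|_H^2+\|\nabla f(z_t)+b_t\|_H^2-\|b_t\|_H^2\big),$$
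and $\|z_{t+1}-z_t\|^2\le a^2\|\nabla f(z_t)+b_t\|_H^2$. Smoothness gives, on every sample path,
$$f(z_{t+1})\le f(z_t)-\frac a{2\kappa}\|\nabla f(z_t)\|^2-\frac1{4a}\|z_{t+1}-z_t\|^2+\frac a2\|b_t\|^2.\tag{11}$$
Summing yields $\mathcal G^2/\kappa+\mathcal S^2/2\le2\mathcal B^2+[\![b]\!]^2$. Inserting (10) finishes the proof. ∎

Let $B_t$ be the inverse of $\Pi D_t^{-1}\Pi$ on $V$, so that $I\preceq B_t\preceq\kappa I$. For $X=(w,r)\in V\times V$, define
$$|X|^2=\|w\|^2+\|r\|_{K^+}^2,\qquad Q_t(X)=\|w\|_{B_t}^2+\|r\|_{K^+}^2-\langle w,(B_tK^++aI)r\rangle,$$
$$M_tX=(w',\ \beta r+aKw'),\qquad\text{where } w'=w-aB_t^{-1}r.$$
For sequences of such pairs, $[\![\cdot]\!]$ is taken with respect to $|\cdot|$.

**Lemma 2 (Accelerated contraction)** *The maps $M_t$ satisfy $|M_tX|^2\le3\kappa|X|^2$. Suppose that*
$$X_t=M_{t-1}X_{t-1}+U_t+Z_t,\qquad 0\le t<T,$$
*where $X_{-1}$ is deterministic and $Z_t$ is a martingale difference with $\mathbb E[|Z_t|^2\mid\mathcal F_{t-1}]\le s^2$. Put*
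$$\Theta=\frac{|X_{-1}|}{\sqrt{1+aT}}+\frac s{\sqrt a}+\frac{[\![U]\!]}a.$$
*Then $[\![X]\!]\lesssim\Theta$, and $\mathbb P(\max_t|X_t|^2>\ell)\lesssim(1+aT)\Theta^2/\ell$ for all $\ell>0$.*

**Proof.** Since $\kappa\theta\le\frac14$ and $4a^2\le\theta p$, both $\|K^+r\|_{B_t}$ and $a\|r\|$ are at most $\frac12\|r\|_{K^+}$. Hence
$$\tfrac12|X|^2\le\tfrac12\big(\|w\|_{B_t}^2+\|r\|_{K^+}^2\big)\le Q_t(X)\le\tfrac32\kappa|X|^2.\tag{12}$$

Substituting $w=w'+aB_t^{-1}r$ gives
$$Q_t(X)=\|w'\|_{B_t}^2+\beta\|r\|_{K^+}^2+\langle w',(aI-B_tK^+)r\rangle.$$
On expanding $Q_t(w',\beta r+aKw')$, the two terms $a^2\|w'\|_K^2$ cancel, and what remains is $\beta$ times the same expression. Thus
$$Q_t(M_tX)=\beta\,Q_t(X).\tag{13}$$
This identity does not require $B_t$ and $K$ to commute. With (12), it proves the first claim.

By (7), $D_t\preceq(1+a/6)D_{t-1}$, and the same holds with $t$ and $t-1$ exchanged. Both inequalities pass to $B_t$, so $\pm(B_t-B_{t-1})\preceq\frac a6B_{t-1}$. Consequently,
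$$\begin{aligned}Q_t(X)-Q_{t-1}(X)&=\langle w,(B_t-B_{t-1})(w-K^+r)\rangle\\&\le\tfrac a6\|w\|_{B_{t-1}}\big(\|w\|_{B_{t-1}}+\tfrac12\|r\|_{K^+}\big)\le\tfrac a2Q_{t-1}(X).\end{aligned}\tag{14}$$

Split $X=X'+X''$, where $X'_t=M_{t-1}X'_{t-1}+Z_t$ and $X'_{-1}=0$. The objects $Q_{t-1}$, $M_{t-1}$ and $X'_{t-1}$ are $\mathcal F_{t-1}$-measurable. Apply (14), take the conditional expectation, and use (12) and (13):
$$\mathbb E[Q_t(X'_t)\mid\mathcal F_{t-1}]\le(1-a/2)Q_{t-1}(X'_{t-1})+3\kappa s^2.$$
Hence $\mathbb E|X'_t|^2\lesssim s^2/a$. Moreover, $Q_t(X'_t)+3\kappa s^2(T-1-t)$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P(\max_t|X'_t|^2>\ell)\lesssim Ts^2/\ell$.

Since $\sqrt{Q_t}$ is a norm, the other part satisfies
$$\sqrt{Q_t(X''_t)}\le(1-a/4)\sqrt{Q_{t-1}(X''_{t-1})}+\sqrt{2\kappa}\,|U_t|.$$
After unrolling, Young's inequality gives $[\![X'']\!]\lesssim\Theta$. Cauchy–Schwarz gives $\mathbb E\max_t|X''_t|^2\lesssim|X_{-1}|^2+T[\![U]\!]^2/a$. Combining the two parts proves the lemma. ∎

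We apply Lemma 2 to $X_t=(\mathbf w_t,\mathbf r_t)$, where
$$\mathbf e_t=K^+\nabla\mathbf f(z_t),\qquad\mathbf w_t=\mathbf y_t+\mathbf e_t,\qquad\mathbf r_t=\mathbf m_t-D_t\bar D_t^{-1}\bar m_t\in V.$$
The shift by $\mathbf e_t$ removes the heterogeneity from the augmented gradient:
$$\mathbf g_t=K\mathbf w_t+\nabla f(z_t)+\boldsymbol\psi_t+\boldsymbol\xi_t.\tag{15}$$

**Lemma 3 (Motion relative to the center)** *This sequence satisfies the hypotheses of Lemma 2, with*
$$\Theta+[\![X]\!]+\omega\mathcal M\lesssim\frac{\theta\zeta}{\sqrt{1+aT}}+\sigma\sqrt{a\theta p\chi}+\sqrt\theta\,\mathcal N.\tag{16}$$
*Moreover, $(\mathbb E\max_t\|\mathbf e_t\|^2)^{1/2}\le\theta\zeta+c\mathcal S$.*

**Proof.** Define $P_t:\mathbb R^d\to V$ by $P_tq=q-D_t\bar D_t^{-1}q$. Then $\mathbf r_t=\Pi\mathbf m_t+P_t\bar m_t$. By (7), $\|P_t\|\le\kappa$ and $\|P_t-P_{t-1}\|\le\kappa a$. Also, $\Pi D_t^{-1}\mathbf m_t=B_t^{-1}\mathbf r_t$.

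Set $\mathbf y_{-1}=\boldsymbol\upsilon_{-1}=0$. Equations (8) and (15) give
$$\begin{aligned}\mathbf w_t&=\mathbf w_{t-1}-aB_{t-1}^{-1}\mathbf r_{t-1}+\phi_t,\\ \mathbf r_t&=\beta\mathbf r_{t-1}+aK\mathbf w_t+\phi'_t+a(\Pi\boldsymbol\xi_t+P_{t-1}\bar\xi_t),\end{aligned}$$
where
$$\begin{aligned}\phi_t&=\Pi\boldsymbol\upsilon_{t-1}+\mathbf e_t-\mathbf e_{t-1},\\ \phi'_t&=a\Pi\boldsymbol\psi_t+aP_{t-1}\big(\nabla f(z_t)+\bar\psi_t\big)+(P_t-P_{t-1})\bar m_t.\end{aligned}$$
This is the recursion of Lemma 2 with
$$U_t=M_{t-1}(\phi_t,0)+(0,\phi'_t),\qquad Z_t=\big(0,\ a(\Pi\boldsymbol\xi_t+P_{t-1}\bar\xi_t)\big),\qquad|X_{-1}|\le\theta\zeta.$$

Independence across nodes gives $\mathbb E[\|\boldsymbol\xi_t\|_{K^+}^2\mid\mathcal F_{t-1}]\le\theta p\chi\sigma^2$. Since $1/n\le p\chi$, we may take $s^2\lesssim a^2\theta p\chi\sigma^2$.

Next, $\|\mathbf e_t-\mathbf e_{t-1}\|\le\theta\|z_t-z_{t-1}\|$ and $|(0,\phi'_t)|\le\sqrt\theta\|\phi'_t\|$. Together with (8), (9) and Lemma 1, these bounds give
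$$[\![U]\!]/a\lesssim\omega\mathcal M+\sqrt\theta\,\mathcal N.$$
Finally, $\|\mathbf m_t\|\le|X_t|/\sqrt{\theta p}+\kappa\|\bar m_t\|$, so
$$\omega\mathcal M\lesssim c[\![X]\!]+\sqrt\theta\,\mathcal N\lesssim c\,\Theta+\sqrt\theta\,\mathcal N.$$
Insert these estimates into the definition of $\Theta$. For small $c$, the term $c\,\Theta$ is absorbed, which proves (16).

For the last claim, (1) gives $\|\mathbf e_t\|\le\theta(\zeta+\delta\|z_t-x_0\|)$. Cauchy–Schwarz gives $\mathbb E\max_t\|z_t-x_0\|^2\le(aT\mathcal S)^2$. It remains to use $\theta a\delta T\le c$. ∎

**Proof of Theorem 1.** Let $\mathcal H=\theta\zeta+\sigma\sqrt{a\theta p\chi}$. Since $\mathbf y_t=\mathbf w_t-\mathbf e_t$ and $\theta\le c$, Lemma 3 gives
$$\mathcal Y+\omega\mathcal M\lesssim\mathcal H+\sqrt c\,\mathcal N.$$
Lemma 1 gives $\mathcal N\lesssim\mathcal B+\mathcal Y+\omega\mathcal M$. For small $c$, we conclude that
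$$\mathcal N\lesssim\mathcal B+\mathcal H,\qquad\mathcal Y+\omega\mathcal M\lesssim\mathcal H+\sqrt c\,\mathcal B.\tag{17}$$
By (9), $\mathbb E\mathcal R_T\le2\mathcal G^2+\kappa\mathcal Y^2$. Apply Lemma 1 and (17), and decrease $c$ once more, to obtain $\mathbb E\mathcal R_T\le37\kappa\mathcal B^2+C\mathcal H^2$. Since $\Delta=8L\Delta$ in our normalization, this implies (4). ∎

**Proof of Corollary 1.** Take $\theta=4a^2/p$ and
$$a=\min\Big\{\Big(\frac{nL\Delta}{\sigma^2T}\Big)^{1/2},\Big(\frac{L\Delta}{\chi\sigma^2T}\Big)^{1/4},\Big(\frac{p^2L\Delta}{\zeta^2T}\Big)^{1/5},\Big(\frac{cpL}{4\delta T}\Big)^{1/3},\frac{\sqrt{cp}}2\Big\},$$
omitting entries with a zero denominator. The last two entries ensure (2). The first three bound every term of (4) by a multiple of $L\Delta/(aT)$, and $L\Delta/(aT)\le C\Phi(\delta)$. ∎

## C DAG-ADAM WITHOUT THE CAP

**Proof of Theorem 2.** Consider an auxiliary run with the same samples. It uses the uncapped update of $\mathbf v_t$, except that it keeps $\mathbf v_t=\mathbf v_{t-1}$ whenever that update would violate (6). Appendix B applies to this run, and all quantities below refer to it.

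Let $\mathcal A$ be the event that no update is skipped. The two runs coincide on $\mathcal A$, which proves the bound on $\mathbb E[\mathcal R_T1_{\mathcal A}]$.

Put $\mathbf h_t=\mathbf g_t-\boldsymbol\xi_t^G$. Each entry of $\mathbf g_t^2$ is at most $G^2/2+2n\|\mathbf h_t\|^2$. An uncapped update changes an entry of $\mathbf v$ by at most $(1-\beta_2)\max\{\mathbf g_t^2,\mathbf v_{t-1}\}$. Since $(1-\beta_2)G^2\le J$, induction on $t$ shows that $\mathcal A$ holds whenever
$$4n(1-\beta_2)\sum_t\|\mathbf h_t\|^2\le G^2\qquad\text{and}\qquad4n(1-\beta_2)\max_t\|\mathbf h_t\|^2\le J.\tag{18}$$

By (9) and (15),
$$\|\mathbf h_t\|\lesssim\frac{|X_t|}{\theta p}+\|\mathbf e_t\|+\|\nabla f(z_t)\|+\|\boldsymbol\xi_t-\boldsymbol\xi_t^G\|.$$
Lemma 3, (10) and (17) give $\Theta^2\lesssim\theta\mathcal Z$ and
$$\mathcal N^2+[\![b]\!]^2+\mathbb E\max_t\|\mathbf e_t\|^2\lesssim\mathcal Z.$$
From (11) and $\|\nabla f\|^2\le2L(f-\inf f)$, we get $\mathbb E\max_t\|\nabla f(z_t)\|^2\lesssim aT\mathcal Z$. Also, $\mathbb E\sum_t\|\boldsymbol\xi_t-\boldsymbol\xi_t^G\|^2\le T\sigma_G^2$.

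Write $\Xi=\mathcal Z/(\theta p^2)+\sigma_G^2/a$. Lemma 2 and $aT\ge1$ now yield
$$[\![\mathbf h]\!]^2\lesssim\Xi,\qquad\mathbb P\big(\max_t\|\mathbf h_t\|^2>\ell\big)\lesssim aT\,\Xi/\ell.$$
Thus (18) fails with probability $\lesssim n(1-\beta_2)T\,\Xi\,(G^{-2}+a/J)$. Since $G\ge\epsilon$ and $a/J=3/(c\epsilon^2\sqrt{\theta p})$, this proves (5). ∎

## D THE LOWER BOUND

**Proof of Theorem 3.** In this appendix, $\lesssim$ hides absolute constants and $L$ is arbitrary. Put $a=1-\beta_1$, $\eta=\gamma/\epsilon$ and $\lambda=\nu\|I-W\|/\gamma$. Let $R$ be the supremum in the theorem. We may assume $R\le c_0\min\{L\Delta,\zeta^2\}$ for a small absolute constant $c_0$, and we must show that $R\gtrsim\Phi(\delta')$. Define
$$\tau=RT/(L\Delta)\le c_0T.$$

**Reduction to one dimension.** Take scalar losses $\varphi_i$, start at $0$, and let the noise be zero or independent signs $\pm\sigma$. Set $f_i(x)=\varphi_i(\mathbb 1^Tx/\sqrt d)$ and direct the noise along $\mathbb 1/\sqrt d$. This preserves all problem constants, and the iterates stay on the line spanned by $\mathbb 1$.

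For fixed $T$, each entry of $v_{i,t}$ is $O(1/d)$. As $d\to\infty$, the coordinates along this line therefore converge, for each of the finitely many noise outcomes, to the solution of
$$\mathbf x_{t+1}=\mathbf x_t+\beta(\mathbf x_t-\mathbf x_{t-1})-\eta a\big(\nabla\boldsymbol\varphi(\mathbf x_t)+\boldsymbol\xi_t+\lambda\Lambda\mathbf x_t\big),\qquad\mathbf x_{-1}=\mathbf x_0=0.\tag{19}$$
So (19) has expected error at most $R$ on each such scalar problem.

For $s>0$, define
$$q_{-1}=q_0=1,\qquad q_{t+1}=(1+\beta-s)q_t-\beta q_{t-1},\qquad\dot q_t=q_t-q_{t-1}.$$
Let $s_k=\eta a(L+\lambda p_k)$, and let $u^{(k)}$ be eigenvectors of $\Lambda$, orthonormal in our inner product.

**Step 1: the step and the damping cannot be small.** Take $\varphi_i(x)=\frac L2(x-x^\star)^2$ with $\frac L2(x^\star)^2=\Delta$ and no noise. Then $x^\star-x_{i,t}=x^\star q_t$ with $s=s_1$, so
$$1\le\Sigma:=\sum_{t=0}^{T-1}q_t^2\le\tau/2\le c_0T/2.$$
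In particular, $T$ is large and $q_t^2\le\frac12$ for some $t<T$. Since $\dot q_{t+1}=\beta\dot q_t-sq_t$, Young's inequality gives $\sum_{t<T}\dot q_t^2\le(\eta L)^2\Sigma$. Hence
$$\tfrac12\le\sum_{t=1}^{T-1}|q_t^2-q_{t-1}^2|\le2\eta L\Sigma.$$

If $s\ge2(1+\beta)$, then $|q_t|$ is nondecreasing, which contradicts $\Sigma<T$. So $s<2(1+\beta)$, and both characteristic roots $r_1,r_2$ lie in the unit disc. Cayley–Hamilton for the $t$-th power of the companion matrix gives
$$q_{2t}-(r_1^t+r_2^t)q_t+\beta^t=0.$$
Therefore $\beta^{2t}\le5(q_t^2+q_{2t}^2)$. Summing over $2t<T$ gives $\min\{T,1/a\}\lesssim\Sigma$. For small $c_0$, we conclude that
$$\frac1{\eta L}\lesssim\tau,\qquad\frac1a\lesssim\tau.\tag{20}$$

**Step 2: the penalty cannot be large.** Take $\varphi_i(x)=\frac L2x^2-\zeta u_i^{(n)}x$ and no noise. Then $\mathbf x_t=\eta a\zeta h_tu^{(n)}$, where
$$h_{-1}=h_0=0,\qquad h_{t+1}=(1+\beta-s_n)h_t-\beta h_{t-1}+1.$$
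If $s_n\ge6$, then $h_1=1$ and, by induction, $|h_{t+1}|\ge2|h_t|$. Using (20),
$$R\ge(L\eta a\zeta)^24^{T-2}/T\gtrsim\zeta^24^T/T^5\gtrsim\zeta^2.$$
This is impossible for small $c_0$. Hence
$$\lambda\le6/(\eta a)\lesssim L\tau^2.\tag{21}$$

**Step 3: heterogeneity requires a large penalty.** Put $\mu=32R/\Delta\le L/2$ and $x^\star=\Delta/(4\sqrt R)$. Take no noise and
$$\varphi_i(x)=\frac\mu2(x-x^\star)^2+u_i\Big(\zeta x+\frac{\delta'}4x^2\Big).$$
These losses are $L$-smooth, satisfy (1), and have initial gap $\Delta$. Since the error is at most $R$,
$$[\![\bar x-x^\star]\!]\le\sqrt R/\mu=x^\star/8,\qquad[\![\mathbf y]\!]\le\sqrt R/L.$$
Let $\alpha_t=\langle u,\mathbf x_t\rangle$, so that $|\alpha_t|\le\|\mathbf y_t\|$. Projecting (19) onto $u$ and using $\delta'\|u\|_\infty\le L$ gives
$$\zeta+\frac{\delta'}2\bar x_t\le(L+\lambda p)\|\mathbf y_t\|-\frac{\alpha_{t+1}-2\alpha_t+\alpha_{t-1}}{\eta a}-\frac{\alpha_t-\alpha_{t-1}}\eta.$$

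Average this with the weights $\frac2{T-1}\sin^2\frac{\pi t}{T-1}$ for $0\le t\le T-1$, extended by zero. The weights sum to one and are at most $4/T$, so the weighted mean of $\bar x_t$ is at least $x^\star/2$. Their first and second differences are $O(T^{-2})$ and $O(T^{-3})$. Summation by parts and (20) give
$$\zeta+\frac{\delta'\Delta}{\sqrt R}\lesssim\Big(L+\lambda p+\frac1{\eta aT^2}+\frac1{\eta T}\Big)\frac{\sqrt R}L\lesssim\Big(1+\frac{\lambda p}L\Big)\sqrt R.$$
Since $R\le c_0\zeta^2$, this forces $\lambda p\ge L$. By (21),
$$1+\frac\zeta{\sqrt R}+\frac{\delta'\Delta}R\lesssim\frac{\lambda p}L\lesssim p\Big(\frac{RT}{L\Delta}\Big)^2.$$
Solving for $R$ gives the last three terms of $\Phi(\delta')$.

**Step 4: the noise terms.** For any $s>0$, the recursion for $q$ gives
$$s\beta^t=q_t^2-q_{t+1}q_{t-1}=\dot q_t^2+\dot q_t\dot q_{t+1}+q_{t-1}\dot q_t-q_t\dot q_{t+1}.$$
Sum over $0\le t\le M$ and write $-2q_M\dot q_{M+1}=q_M^2-q_{M+1}^2+\dot q_{M+1}^2$. Averaging over $0\le M<N$ then yields
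$$\frac sa\Big(1-\frac1{aN}\Big)\le\frac52\sum_{t=1}^N\dot q_t^2+\frac1{2N}.$$
For $s=s_k$ and $N\ge T/2$, (20) ensures that $aN\ge2$ and $sN/a\ge2$. Hence $\sum_{t=1}^N\dot q_t^2\ge s_k/(10a)$.

Now take $\varphi_i(x)=\frac L2x^2$ with independent noise $\pm\sigma$. Mode $k$ of (19) has impulse response $-\dot q_t/s_k$ and independent inputs of variance $(\eta a\sigma)^2/n$. For $N\ge T/2$, therefore,
$$\mathbb E\langle u^{(k)},\mathbf x_N\rangle^2\ge\frac{\eta\sigma^2}{10n(L+\lambda p_k)}.$$
On this problem, $\mathcal R_T=\frac{L^2}T\sum_t\|\mathbf x_t\|^2$. Sum over the modes and use $\lambda p\ge L$, (20) and (21):
$$R\gtrsim\frac{L\eta\sigma^2}n+\frac{L^2\eta\chi\sigma^2}\lambda\gtrsim\frac{\sigma^2}{n\tau}+\frac{\chi\sigma^2}{\tau^3}.$$
Substituting $\tau=RT/(L\Delta)$ gives the first two terms of $\Phi(\delta')$. ∎
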